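# Nested Linear Autoencoders with a Random Layer: Sharing Weights Across Widths Provably Yields a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the nested loss for linear autoencoders (LAEs) can be reduced when one layer is left at its Gaussian initialization. This loss adds the errors of the subnetworks of widths $1,\dots,p$. When both layers are trained, PCA minimizes all the summands at once. With a random layer, the summands conflict. For a random decoder we find the high-dimensional limit of the loss in closed form, for every data set. At large width, sharing one encoder across widths costs exactly a factor $e/2$. For a random encoder we bound the error on each principal component from both sides, with absolute constants, at every width. We determine it exactly in the limit when $p$ is of the order of the stable rank or smaller. The resolvent that governs a single random projection is replaced by the square root of a resolvent. Consequently, the autoencoder loss at infinite width is comparable to the squared nuclear norm of the data, and on power-law data nesting can change the scaling exponent.

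## 1 Introduction

Principal Component Analysis (PCA) solves many approximation problems with one basis: for every $k$, the first $k$ principal directions give the best $k$-dimensional summary of the data. An LAE trained with the Mean Squared Error (MSE) loss solves just one of these problems (Baldi & Hornik, 1989). Oftadeh et al. (2020) add up the MSE losses of all the leading subnetworks and show that the minimizers are the ordered eigenvectors. Related losses appear in Ahn et al. (2007), in nested dropout (Rippel et al., 2014; Bao et al., 2020), and in Matryoshka learning (Kusupati et al., 2022). In the linear theory, including Talukder et al. (2026) and Zaccone et al. (2026), nesting is free: every subnetwork is as good as if it had been trained alone.

On the way to their result, Oftadeh et al. solve for one layer with the other held fixed. They observe that the solution is unique for any decoder without a zero column, even one with more columns than rows. We ask how good this solution is when the fixed layer is random. In other words, is nesting still free when the features are not learned?

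For a single width, the corresponding question is well understood (Halko et al., 2011). The closest result is that of Dereziński et al. (2020), who show that the expected residual of a random projection is close to a resolvent of the covariance when the width is a fixed fraction of the stable rank. Scaling laws for this model are also known (Lin et al., 2024). These results refit the readout at each width, so they do not describe a shared readout.

Moreover, our problem is dual to Kalman filtering of a random walk with one noiseless random measurement per step. Square roots of the covariance are classical in tracking, in the approximation where the drift is slow compared with the noise (Ljung & Gunnarsson, 1990). They also occur in zeroth-order optimization (Yue et al., 2023). Vakili & Hassibi (2008) study steady-state spectra of related random Riccati recursions. We need a finite horizon, zero noise, and lower bounds for arbitrary spectra, and we are not aware of earlier results that provide them.

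The idea of our analysis is to remove a few principal components at a time and follow the expected *reciprocals* of conditional variances. These are concave in the precision matrix, so Jensen's inequality closes the recursion without a concentration estimate.

The answer has theoretical and practical consequences. Theoretically, it identifies the exact price of nesting for isotropic features and its order for general spectra. As for practice, it gives a simple regression model in which no shared readout, however it is trained, attains the scaling exponent of separate readouts.

## 2 The Frozen-Layer Problem and Review of Final Results

Let $X,Y\in\mathbb R^{n\times m}$ hold the inputs and outputs, and let $A\in\mathbb R^{n\times p}$ and $B\in\mathbb R^{p\times n}$ be the decoder and encoder. A prime denotes transposition. The nested loss is
$$L(A,B)=\sum_{k=1}^p\|Y-AI_{k;p}BX\|_F^2,$$
where $I_{k;p}$ is diagonal with $k$ ones followed by $p-k$ zeros.

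**Assumption 1.**

- *We have $n\ge4$, $YX'\neq0$, and $\Sigma_{xx}=XX'$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$.*
- *One of $A,B$ is frozen and has independent $N(0,1)$ entries. The other is trained.*

Write $X=U\Lambda^{1/2}V'$ for the thin SVD, and let $\omega_j$ be the squared norm of column $j$ of $YV$. For the autoencoder ($Y=X$) we have $\omega_j=\lambda_j$. Define the reducible error at width $k$ and the optimal total error by
$$E_k=\|YVV'-AI_{k;p}BX\|_F^2,\qquad \mathcal L_p=\min_{\text{trained layer}}\ \sum_{k=0}^pE_k. \tag{1}$$
The sum differs from $L$ by a constant, and $E_0=\sum_j\omega_j$. Let $E_p^*$ be the full-width error at the minimizer.

*Claim.* Theorems 1 and 3 imply the following.

---

If the decoder is frozen, $n\to\infty$ and $p/n\to\tau\in(0,\infty)$, then for any data $\mathcal L_p/(nE_0)\to c$, where $c=c(\tau)$ solves
$$\tau=\int_0^1\frac{c\,dv}{\sqrt{1+4c\,v\ln v}}. \tag{2}$$
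The function $c$ increases to $e/4$. If the encoder is frozen and $\lambda_1/\lambda_4$ is bounded, then for all $n$ and $p$,
$$\frac{\mathbb E\mathcal L_p}{p+1}\asymp\sum_j\frac{\omega_j}{\sqrt{1+\lambda_j/\delta}},\qquad\text{where}\quad\sum_j\min\Big(\frac{\lambda_j}\delta,\sqrt{\frac{\lambda_j}\delta}\Big)=p+1. \tag{3}$$

---

## 3 Notation

Put $t_k=p+1-k$ for $0\le k\le p$. Following Oftadeh et al., let $T_p=\mathrm{diag}(t_1,\dots,t_p)$ and $(S_p)_{kl}=\min(t_k,t_l)$ for $1\le k,l\le p$. Let $S$ be given by the same formula for $0\le k,l\le p$. Its inverse is tridiagonal:
$$v'S^{-1}v=\sum_{k=0}^p(v_k-v_{k+1})^2,\qquad v_{p+1}:=0.$$
The analogous identity for $S_p$ gives $S_p\succeq I/4$. For $\gamma\in[0,\infty)^p$, set $\gamma_0=0$ and
$$G(\gamma)=\big(S^{-1}+\mathrm{diag}(\gamma_0,\dots,\gamma_p)\big)^{-1}.$$

For $0\le s<n$, let
$$\varphi_s(t,x)=\sum_{j>s}\min\big(t\lambda_j,\sqrt{x\lambda_j}\big).$$
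The ratio $\varphi_s(t,x)/x$ decreases strictly from $\infty$ to $0$. Hence $\varphi_s(t,x)=x$ has a unique positive solution, denoted $\eta_s(t)$.

We write $\sigma=\sum_j\sqrt{\lambda_j}$ for the nuclear norm of $X$ and $r=\mathrm{Tr}\,\Lambda/\lambda_1$ for its stable rank. The Hadamard product is $\circ$, and inequalities between vectors are entrywise.

## 4 Main Theorems

We first reduce both frozen-layer problems to one random matrix. We then bound its mean for every spectrum, sharpen the bounds to a fixed-point equation, and solve that equation in the isotropic case.

For $F=[f_1,\dots,f_p]$ with nonzero columns, define
$$M_p=(p+1)I-FT_p\big(S_p\circ(F'F)\big)^{-1}T_pF'.$$

**Proposition 1.** *For every $y\in\mathbb R^n$,*
$$y'M_py=\min_{w\in\mathbb R^p}\sum_{k=0}^p\Big\|y-\sum_{i\le k}w_if_i\Big\|^2. \tag{4}$$
*Moreover, the following hold.*

1. *For a frozen encoder, $\mathcal L_p=\mathrm{Tr}(YVM_pV'Y')$ with independent $f_k\sim N(0,\Lambda)$. For a frozen decoder, $\mathcal L_p=\mathrm{Tr}(V'Y'M_pYV)$ with independent $f_k\sim N(0,I)$.*
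2. *The mean $\mathbb EM_p$ is diagonal. If $h_j=h_j(p)$ are its entries, then $\mathbb E\mathcal L_p=\sum_j\omega_jh_j$.*
3. *When all widths use one sequence $f_1,f_2,\dots$, we have $M_p\preceq M_{p+1}$ and*
$$\mathcal L_{p+1}-\mathcal L_p\le E_p^*\le\mathcal L_p-\mathcal L_{p-1}. \tag{5}$$

*See Appendix A.2.*

From now on $f_k\sim N(0,\Lambda)$. The frozen decoder corresponds to replacing $\Lambda$ by $I$.

**Theorem 1.** *For every spectrum, every width $p\ge1$ and every $j$,*
$$\frac1{45}\min\Big(p+1,\sqrt{\frac{\eta_3(p+1)}{\lambda_j}}\Big)\le h_j\le\min\Big(p+1,\ 3\sqrt{\frac{\eta_0(p+1)}{\lambda_j}}\Big). \tag{6}$$
*Further, along any sequence of spectra with $\sigma/\sqrt{\lambda_1}\to\infty$, uniformly in $j$,*
$$\Big(\frac12-o(1)\Big)\frac\sigma{\sqrt{\lambda_j}}\le\lim_{p\to\infty}h_j(p)\le(1+o(1))\frac\sigma{\sqrt{\lambda_j}}. \tag{7}$$

*See Appendix A.3.*

*Remark* 1. The lower bound in (6) omits the three largest eigenvalues from $\eta$. If $\lambda_1\le C\lambda_4$, then $\varphi_0\le(1+3C)\varphi_3$, and Lemma 1 gives $\eta_3\ge\eta_0/(1+3C)^2$. Setting $\delta=\eta_0(p+1)/(p+1)^2$ then yields (3).

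*Remark* 2. At a single width, the formula of Dereziński et al. (2020) leaves a fraction $(1+\lambda_j/\tilde\delta)^{-1}$ of component $j$ unexplained, where $\sum_j\lambda_j/(\lambda_j+\tilde\delta)=p$. There, a component far above the threshold uses up one hidden unit. In (3) it uses up $\sqrt{\lambda_j/\delta}$ units, and its error decays with half the power.

*Remark* 3. The upper bounds choose each $w_k$ in (4) from $f_1,\dots,f_k$ alone. Thus (7) says that seeing the later features saves asymptotically at most a factor of two. This resembles the high signal-to-noise relation between filtering and smoothing in Guo et al. (2005).

**Theorem 2.** *If $r\ge2$, the system*
$$\bar\gamma_k\sum_j\lambda_jG_{kk}(\lambda_j\bar\gamma)=1,\qquad k=1,\dots,p, \tag{8}$$
*has a unique positive solution. Put $\bar h_j=G_{00}(\lambda_j\bar\gamma)$. If $r\to\infty$ and $p=O(r)$, then*
$$\max_j\ \mathbb E\big|(M_p)_{jj}/\bar h_j-1\big|\to0.$$
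*In particular, $\mathbb E\mathcal L_p=(1+o(1))\sum_j\omega_j\bar h_j$, uniformly in $Y$.*

*See Appendix A.4.*

*Remark* 4. Equation (8) has the form of the deterministic equivalents for independent vectors with unequal covariances (Wagner et al., 2012). Here, however, there is no ridge term, and the $p$ vectors lie in dimension $n(p+1)$. No bound on $\lambda_1/\lambda_n$ is required.

**Theorem 3.** *Let the decoder be frozen, or let the encoder be frozen with $\Sigma_{xx}\propto I$. If $n\to\infty$ and $p/n\to\tau\in(0,\infty]$, then for any sequence of data sets*
$$\frac{\mathcal L_p}{nE_0}\to c(\tau)\quad\text{in }L^1.$$
*For finite $\tau$, the number $c(\tau)$ is the unique solution of (2) in $(0,e/4)$, and $\mathbb EE_p^*/E_0\to dc/d\tau$. For $\tau=\infty$, it equals $e/4$.*

*See Appendix A.5.*

## 5 Examples

All values in this section come from the formulas. We report no simulations.

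**Random Decoder.** We compare three encoders. Refitting at each width $k$ leaves an expected fraction $(1-k/n)_+$ of $E_0$. Fitting each new unit greedily to the current residual leaves $(1-1/n)^k$. The optimal shared encoder is described by Theorem 3.

| Encoder | Total error$/(nE_0)$ at $p=n$ | Full-width error$/E_0$ at $p=n$ | Total error$/(nE_0)$ for $p\gg n$ |
|---|---|---|---|
| Refitted | $1/2$ | $0$ | $1/2$ |
| Shared, optimal | $\approx0.574$ | $\approx0.24$ | $e/4$ |
| Shared, greedy | $1-1/e$ | $1/e$ | $1$ |

Sharing therefore costs a factor $e/2$ at large width. At $p=n$ the decoder is invertible, yet the nested optimum leaves about a quarter of $E_0$ unexplained.

**The Autoencoder.** With both layers trained and $Y=X$, the Eckart–Young theorem gives the total error $\mathcal L_p^{\rm PCA}=\sum_j\min(j,p+1)\lambda_j$.

**Corollary 1.** *For $Y=X$ and a frozen encoder,*
$$\tfrac1{45}\eta_3(p+1)\le\mathbb E\mathcal L_p\le3\eta_0(p+1)\le3(2+\ln p)\,\mathcal L_p^{\rm PCA}.$$
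*The order $\ln p$ is attained by $\lambda_j=j^{-2}$ with $n\ge p$. If $\sigma/\sqrt{\lambda_1}\to\infty$, then $\lim_p\mathbb E\mathcal L_p$ lies between $(\frac12-o(1))\sigma^2$ and $(1+o(1))\sigma^2$.*

**Power-Law Regression.** For other targets, the price of sharing can be a power of the width.

**Corollary 2.** *Let the encoder be frozen, $\lambda_j=j^{-\beta}$ and $\omega_j=j^{-1-\alpha}$, where $0<\alpha<1<\beta$ and $\beta\notin\{2,2\alpha\}$. There is $C=C(\alpha,\beta)$ such that, for $p\ge4$ and $n\ge Cp$,*
$$\frac{\mathbb E\mathcal L_p}p\asymp\mathbb EE_p^*\asymp p^{-\kappa},\qquad\kappa=\min\Big(\alpha,\frac\beta2,\frac{2\alpha}\beta\Big).$$
*A decoder fitted to width $p$ alone has expected error $\asymp p^{-\alpha}$. All constants depend only on $\alpha,\beta$.*

*Both corollaries are proved in Appendix A.6.*

Away from the excluded boundary cases, nesting preserves the exponent exactly when $2\alpha<\beta<2$. Since $\mathcal L_p$ is a minimum, its lower bound applies to every shared decoder, whichever loss was used to train it.

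## 6 Conclusion

We have quantified the conflict between the summands of the nested loss when one layer is random. Its price at large width is $e/2$ for isotropic features, and a square-root law describes general spectra. The results are limited to Gaussian layers and equal weights on the widths. For non-isotropic features with $p\gg r$ we have bounds but no exact constant, and the constants in (6) are not optimized.

# Appendix

## A Proofs

### A.1 Preliminaries

We begin with three elementary lemmas and then derive the recursion behind all the lower bounds.

**Lemma 1.** *Let $0<\theta\le1$. If $\varphi_s(t,x)\ge\theta x$, then $\eta_s(t)\ge\theta^2x$. If $\varphi_s(t,x)\le x/\theta$, then $\eta_s(t)\le x/\theta^2$. Also, $\eta_s(\tilde t)\ge\min(1,\tilde t/t)\,\eta_s(t)$.*

*Proof.* The difference $\varphi_s(t,x)-x$ has the sign of $\eta_s(t)-x$. The first two claims follow from $\varphi_s(t,\theta^2x)\ge\theta\varphi_s(t,x)$. The last follows from monotonicity in $t$ and $\varphi_s(\theta t,\theta x)\ge\theta\varphi_s(t,x)$. ∎

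For $P\succ0$ we have $1/(P^{-1})_{kk}=\min_{v_k=1}v'Pv$. Accordingly, for $0\le k\le p$ define
$$\mathrm{cap}_k(\gamma)=\min_{v_k=1}\Big\{v'S^{-1}v+\sum_{l\ne k}\gamma_lv_l^2\Big\}=\frac1{G_{kk}(\gamma)}-\gamma_k.$$

**Lemma 2.** *If $\gamma_l\le a\max(1,t_k/t_l)$ for all $l$, then $1/\mathrm{cap}_k(\gamma)\ge\frac13\min(t_k,a^{-1/2})$.*

*Proof.* Let $u=\min(t_k,a^{-1/2})$ and $v_l=(1-|l-k|/\lceil u\rceil)_+$. Since $\lceil u\rceil\le t_k$, we have $v_{p+1}=0$, and $v_l\le t_l/t_k$ for $l>k$. Thus $\gamma_lv_l^2\le av_l$ for every $l$. Now $v'S^{-1}v\le2/u$ and $\sum_{l\ne k}v_l\le\lceil u\rceil-1\le u$. Hence $\mathrm{cap}_k(\gamma)\le2/u+au\le3/u$. ∎

**Lemma 3.** *Let $W\succeq0$ have rank at least $d\ge3$, and let $e_i$ be the elementary symmetric polynomials of its eigenvalues. For a standard Gaussian vector $g$,*
$$\mathbb E\frac1{g'Wg}\le\frac d{d-2}\,(d!\,e_d)^{-1/d}.$$

*Proof.* Put $\mu=(d!\,e_d)^{1/d}$. By Newton's inequalities the sequence $i!\,e_i$ is log-concave, so $i!\,e_i\ge\mu^i$ for $i\le d$. Therefore
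$$\det(I+2xW)\ge\sum_{i\le d}\frac{(2x\mu)^i}{i!}\ge\Big(1+\frac{2x\mu}d\Big)^d.$$
Insert this in $\mathbb E(g'Wg)^{-1}=\int_0^\infty\det(I+2xW)^{-1/2}dx$. ∎

**The filtering model.** Write $(f_k)_j=\sqrt{\lambda_j}\,g_{jk}$ and $D_j=\mathrm{diag}(g_{j1},\dots,g_{jp})$. Let $\xi^1,\dots,\xi^n\sim N(0,S)$ be independent of each other and of $F$. For $J\subseteq\{1,\dots,n\}$ define the observations
$$z_k^J=\sum_{j\in J}\sqrt{\lambda_j}\,g_{jk}\,\xi_k^j,\qquad 1\le k\le p.$$
Variances and covariances below are taken with $F$ fixed, and $\mathbb E$ averages over $F$. The covariance of $z^J$ is
$$K_J=\sum_{j\in J}\lambda_jD_jS_pD_j.$$

When $J$ contains all indices we write $z$. Its covariance is $S_p\circ(F'F)$, and its covariance with $\xi_0=(\xi_0^j)_j$ is $FT_p$. Hence $M_p=\mathrm{Cov}(\xi_0\mid z)$. With $C_j=\mathrm{Cov}(\xi^j\mid z)$, we have
$$(M_p)_{jj}=(C_j)_{00},\qquad\sum_j\mathrm{Tr}(I-S^{-1}C_j)=p. \tag{9}$$
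The second identity holds because, after whitening, conditioning on $z$ subtracts a projection of rank $p$ from the identity.

For $0\le s\le n-3$, put
$$\gamma_k^{(s)}=\mathbb E\big(K_{\{s+1,\dots,n\}}^{-1}\big)_{kk}.$$
Keeping three terms of $K_J$, and using $S_p\succeq I/4$ and $\mathbb E[1/\chi_3^2]=1$, gives
$$\gamma_k^{(s)}\le4/\lambda_{s+3}. \tag{10}$$
The $D_j$ are i.i.d., and $K_J$ increases with each $\lambda_j$. Thus $\mathbb E(K_J^{-1})_{kk}\le\gamma_k^{(s)}$ for every $J$ with $|J|\ge n-s$.

**Lemma 4.** *Let $|J|\ge n-s\ge3$, $j\notin J$ and $\tilde z=z^{J\cup\{j\}}$. Then, for $0\le k\le p$,*
$$\mathbb E\,\mathrm{Cov}(\xi^j\mid\tilde z)\succeq G(\lambda_j\gamma^{(s)}),\qquad\mathbb E\frac1{\mathrm{Var}(\xi_k^j\mid\tilde z_l,\ l\ne k)}\le\mathrm{cap}_k(\lambda_j\gamma^{(s)}).$$

*Proof.* The coordinates in $J$ act as independent noise of covariance $K_J$. Hence
$$\mathrm{Cov}(\xi^j\mid\tilde z)^{-1}=S^{-1}+\big(0\oplus\lambda_jD_jK_J^{-1}D_j\big). \tag{11}$$
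Averaging over $D_j$ keeps only the diagonal of $K_J^{-1}$. So the mean of (11) is at most $G(\lambda_j\gamma^{(s)})^{-1}$, and operator convexity of the inverse proves the first claim.

If observation $k\ge1$ is omitted, $K_J^{-1}$ is replaced by the inverse of a principal submatrix of $K_J$, padded with zeros in row and column $k$. This matrix is at most $K_J^{-1}$. For $k=0$ nothing is omitted. In both cases the reciprocal variance is at most $v'Pv$, where $P$ is the resulting precision matrix and $v_k=1$. Take for $v$ the minimizer defining $\mathrm{cap}_k(\lambda_j\gamma^{(s)})$ and average. ∎

In particular, taking $J=\{1,\dots,n\}\setminus\{j\}$,
$$\mathbb EC_j\succeq G(\lambda_j\gamma^{(1)}),\qquad\mathbb E\frac1{(M_p)_{jj}}\le\frac1{G_{00}(\lambda_j\gamma^{(1)})}. \tag{12}$$

**Lemma 5.** *For $d\ge3$, $s+d\le n-3$ and $1\le k\le p$,*
$$\frac1{\gamma_k^{(s)}}\ge\frac{d-2}d\sum_{j\ge s+d}b_j,\qquad b_j:=\frac{\lambda_j}{\mathrm{cap}_k(\lambda_j\gamma^{(s+d)})}.$$

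*Proof.* Work with the coordinates $s+1,\dots,n$ only. Let $K$ be the covariance of the observations, and let $N$ be the covariance of $(\xi_k^j)_{j>s}$ given all observations except the $k$th. Then $N$ is independent of $f_k$, and $(K^{-1})_{kk}=1/(f_k'Nf_k)$. Lemma 3 gives
$$\gamma_k^{(s)}\le\frac d{d-2}\,\mathbb E\Big(\sum_{\mathbf j}\lambda_{j_1}\cdots\lambda_{j_d}\det N_{\mathbf j}\Big)^{-1/d}.$$
Here $\mathbf j$ runs over ordered $d$-tuples of distinct indices above $s$, and $N_{\mathbf j}$ is the corresponding principal submatrix.

Each determinant is a product of successive conditional variances. We can only decrease its $i$th factor by conditioning on the entire paths of the other $d-1$ coordinates in $\mathbf j$. Doing so amounts to deleting those coordinates from the observations. Call the resulting positive variance $\nu_{\mathbf j,i}$, and put $x_{\mathbf j,i}=1/(\lambda_{j_i}\nu_{\mathbf j,i})$. Lemma 4, with $|J|=n-s-d$, gives $\mathbb Ex_{\mathbf j,i}\le1/b_{j_i}$.

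The function
$$\Psi(x)=\Big(\sum_{\mathbf j}\prod_ix_{\mathbf j,i}^{-1}\Big)^{-1/d}$$
is increasing and concave, since it is a multiple of a power mean of order $-d$ of geometric means. Jensen's inequality therefore yields
$$\gamma_k^{(s)}\le\frac d{d-2}\,\mathbb E\Psi(x)\le\frac d{d-2}\Big(\sum_{\mathbf j}b_{j_1}\cdots b_{j_d}\Big)^{-1/d}.$$

Finally, $\mathrm{cap}_k(\lambda\gamma)/\lambda$ decreases in $\lambda$, so $b_j$ is nonincreasing in $j$. Each successive index of $\mathbf j$ avoids at most $d-1$ values. The last sum is thus at least $(\sum_{j\ge s+d}b_j)^d$. ∎

### A.2 Proof of Proposition 1

The objective in (4) equals
$$(p+1)\|y\|^2-2w'T_pF'y+w'\big(S_p\circ(F'F)\big)w.$$
By the Schur product theorem, $S_p\circ(F'F)\succeq\frac14\mathrm{diag}(\|f_k\|^2)\succ0$. Minimizing over $w$ gives (4).

We have $E_k=\|YV-AI_{k;p}BU\Lambda^{1/2}\|_F^2$. For a frozen encoder, the problem separates over the rows of $YV$, with $F'=BU\Lambda^{1/2}$. For a frozen decoder, it separates over the columns, with $F=A$. This proves item 1.

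Changing the sign of a row of $F$ preserves its law and conjugates $M_p$ by the same sign change. This proves item 2.

Deleting the last unit shows $M_{p-1}\preceq M_p$ and $\mathcal L_{p-1}\le\mathcal L_p-E_p^*$. Appending a unit with zero trained weights shows $\mathcal L_{p+1}\le\mathcal L_p+E_p^*$. ∎

### A.3 Proof of Theorem 1

**The upper bounds.** We average the Riccati recursion, as in Sinopoli et al. (2004). By (4),
$$y'M_{p+1}y=\|y\|^2+\min_w(y-wf_1)'\tilde M_p(y-wf_1),$$
where $\tilde M_p$ is a copy of $M_p$ independent of $f_1$. Let $H=\mathbb EM_p$ and $\zeta=\sum_i\lambda_ih_i$. Take for $y$ the $j$th coordinate vector, and choose $w=f_1'Hy/f_1'Hf_1$. Then
$$h_j\le h_j(p+1)\le1+h_j-\lambda_jh_j^2\,\mathbb E\frac{g_{j1}^2}{f_1'Hf_1}.$$
By Cauchy–Schwarz, the expectation is at least $1/\mathbb E[g_{j1}^2f_1'Hf_1]=1/(\zeta+2\lambda_jh_j)$. Therefore
$$\lambda_jh_j^2\le\zeta+2\lambda_jh_j\le3\zeta. \tag{13}$$
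Together with $h_j\le p+1$, this gives $\zeta\le\sqrt3\,\varphi_0(p+1,\zeta)$. Lemma 1 yields $\zeta\le3\eta_0(p+1)$, and the upper bound in (6) follows.

The first inequality in (13) also gives $h_j\le2+\sqrt{\zeta/\lambda_j}$. Hence $\zeta\le2\,\mathrm{Tr}\,\Lambda+\sigma\sqrt\zeta$. Since $\mathrm{Tr}\,\Lambda\le\sigma\sqrt{\lambda_1}$, we get $\sqrt\zeta\le\sigma+2\sqrt{\lambda_1}$. So $h_j\sqrt{\lambda_j}\le\sigma+4\sqrt{\lambda_1}$ for every $p$, which proves the upper bound in (7).

**The lower bound in (6).** We show by downward induction on $s$ that
$$\gamma_k^{(s)}\le\frac{225}{\eta_{s+2}(t_k)},\qquad0\le s\le n-3,\quad1\le k\le p. \tag{14}$$
Fix $s,k$ and write $\eta=\eta_{s+2}(t_k)$. If $\lambda_{s+3}\ge4\eta/225$, then (10) proves (14).

Otherwise, every term of $\varphi_{s+2}(t_k,\eta)=\eta$ is below $2\eta/15$. There are then at least eight terms, so $s+3\le n-3$ and the induction hypothesis is available at $s+3$. Deleting three terms leaves at least $3\eta/5$. Lemma 1 gives $\eta_{s+5}(t_k)\ge9\eta/25$, and hence
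$$\gamma_l^{(s+3)}\le\frac{625}\eta\max(1,t_k/t_l)\qquad\text{for all }l.$$
Lemma 2 and Lemma 5 with $d=3$ now give
$$\frac1{\gamma_k^{(s)}}\ge\frac19\sum_{j\ge s+3}\min\Big(t_k\lambda_j,\frac{\sqrt{\eta\lambda_j}}{25}\Big)\ge\frac\eta{225}.$$
This proves (14).

By (14) and Lemma 1, we may apply Lemma 2 to $\lambda_j\gamma^{(1)}$ at $k=0$ with $a=225\lambda_j/\eta_3(p+1)$. Together with (12), this proves the lower bound in (6).

**The lower bound in (7).** Let $\sigma_s=\sum_{j>s}\sqrt{\lambda_j}$ and $\Gamma_s=\sup_k\limsup_{p\to\infty}\gamma_k^{(s)}$. For large $t$ we have $\eta_s(t)=\sigma_s^2$, so (14) gives $\Gamma_s\le225/\sigma_{s+2}^2$.

For $a>\lambda\Gamma_s$, use the test vector $v_l=(1+\sqrt a)^{-|l-k|}$, set to zero beyond a fixed distance from $k$. Let $p$, and then that distance, tend to infinity. Summing the geometric series, each side of $k$ contributes at most $2a/(2\sqrt a+a)\le\sqrt a$. Thus
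$$\limsup_p\mathrm{cap}_k(\lambda\gamma^{(s)})\le2\sqrt{\lambda\Gamma_s},\qquad\limsup_p\mathrm{cap}_0(\lambda\gamma^{(s)})\le\sqrt{\lambda\Gamma_s}.$$
Lemma 5 gives
$$\Gamma_s\le\frac d{d-2}\cdot\frac{2\sqrt{\Gamma_{s+d}}}{\sigma_{s+d-1}}.$$

Along the given sequence of spectra, $n\to\infty$ and $\sigma_s/\sigma\to1$ for each fixed $s$. So $\rho=\sup_s\limsup\sigma^2\Gamma_s$ is finite and satisfies $\rho\le\frac{2d}{d-2}\sqrt\rho$ for every $d\ge3$. Hence $\rho\le4$. By (12),
$$\lim_ph_j\ge(\lambda_j\Gamma_1)^{-1/2}\ge\big(\tfrac12-o(1)\big)\sigma/\sqrt{\lambda_j}.\qquad∎$$

### A.4 Proof of Theorem 2

Neither $M_p$ nor $\lambda_j\bar\gamma$ changes when $\Lambda$ is rescaled. We normalize $\mathrm{Tr}\,\Lambda=1$, so that $\lambda_j\le1/r$. Fix $\tau_0\ge1$ with $p+1\le\tau_0r$, and put $Q=36\tau_0$.

**The fixed point.** Suppose $0\le\gamma_l\le Q/t_l$ for all $l$. Lemma 2 with $a=Q/(rt_k)$ gives $\mathrm{cap}_k(\lambda_j\gamma)\le3\sqrt{Q\tau_0}/t_k=Q/(2t_k)$. Also $\lambda_j\gamma_k\le Q/(2t_k)$. Therefore
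$$t_k/Q\le G_{kk}(\lambda_j\gamma)\le t_k,\qquad0\le k\le p. \tag{15}$$

Let $v$ be the minimizer defining $1/G_{kk}(\lambda_j\gamma)$. It satisfies $v'S^{-1}v\ge1/S_{kk}=1/t_k$. Using it as a test vector for $R\gamma$, with $R\ge1$, gives
$$\frac1{G_{kk}(R\lambda_j\gamma)}\le\frac R{G_{kk}(\lambda_j\gamma)}-\frac{R-1}{t_k}\le\frac{\chi(R)}{G_{kk}(\lambda_j\gamma)},\qquad\chi(R):=R-\frac{R-1}Q. \tag{16}$$

Define $\Phi(\gamma)_k=1/\sum_j\lambda_jG_{kk}(\lambda_j\gamma)$. We use the monotone iteration of Yates (1995). The map $\Phi$ is increasing. By (15), its iterates from $0$ increase to a fixed point with
$$1/t_k\le\bar\gamma_k\le Q/t_k.$$
For $R>1$ we have $RG(R\gamma)\succ G(\gamma)$, and so $\Phi(R\gamma)<R\Phi(\gamma)$. Applying this to the largest ratio between two positive fixed points proves uniqueness.

**The lower bound.** Let $R_s=\max(1,\max_k\gamma_k^{(s)}/\bar\gamma_k)$. For $t\le p+1$ we have $t\lambda_j\le\tau_0$. So if $r\ge2(s+2)$, then $\varphi_{s+2}(t,t)\ge t/(2\sqrt{\tau_0})$, and $\eta_{s+2}(t)\ge t/(4\tau_0)$ by Lemma 1. Equation (14) then gives $R_s\le900\tau_0$. Thus $\rho=\sup_s\limsup R_s$ is finite.

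Lemma 5, the inequality $1/\mathrm{cap}_k\ge G_{kk}$, and (16) give
$$\frac1{\gamma_k^{(s)}}\ge\frac{d-2}{d\,\chi(R_{s+d})}\sum_{j\ge s+d}\lambda_jG_{kk}(\lambda_j\bar\gamma)\ge\frac{d-2}{d\,\chi(R_{s+d})}\cdot\frac{1-(s+d)Q/r}{\bar\gamma_k}.$$
The last step uses (8) and the fact that each omitted term is at most $t_k/r\le Q/(r\bar\gamma_k)$. Letting $r\to\infty$ and then $d\to\infty$ yields $\rho\le\chi(\rho)$, so $\rho=1$.

We conclude that $\gamma^{(1)}\le\tilde\gamma:=(1+\varepsilon)\bar\gamma$ with $\varepsilon\to0$. By (12), uniformly in $j$,
$$\mathbb E\big[\bar h_j/(M_p)_{jj}\big]\le1+\varepsilon. \tag{17}$$

**The upper bound.** By (12), $\Delta_j=\mathbb EC_j-G(\lambda_j\tilde\gamma)$ is positive semidefinite. Since $\mathrm{Tr}(I-S^{-1}G(\gamma))=\sum_k\gamma_kG_{kk}(\gamma)$, equations (8) and (9) give
$$\sum_j\mathrm{Tr}(S^{-1}\Delta_j)=\sum_{j,k}\lambda_j\tilde\gamma_kG_{kk}(\lambda_j\tilde\gamma)-p\le\varepsilon p.$$
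Also $(\Delta_j)_{00}\le S_{00}\mathrm{Tr}(S^{-1}\Delta_j)$. Equal eigenvalues have equal $\Delta_j$. Hence, if $\lambda_j$ has multiplicity at least $q$,
$$h_j\le\bar h_j+\varepsilon p(p+1)/q. \tag{18}$$

To treat an arbitrary index $j$, fix a small $\theta>0$ and add $q=\lceil\theta r\rceil$ copies of $\lambda_j$ to the spectrum. Mark the quantities of the enlarged problem by $+$. Its stable rank is larger, so (18) applies to it. Adding coordinates increases $K_J$ in (11), so $h_j\le h_j^+$.

It remains to compare the two fixed points. Since $\Phi^+\le\Phi$, iteration from $0$ gives $\bar\gamma^+\le\bar\gamma$. Therefore (15) and (16) hold at $\bar\gamma^+$, and (15) gives $\Phi(\bar\gamma^+)\le(1+Qq/r)\Phi^+(\bar\gamma^+)$. With $R=\max_k\bar\gamma_k/\bar\gamma_k^+$ we obtain
$$\bar\gamma=\Phi(\bar\gamma)\le\Phi(R\bar\gamma^+)\le\chi(R)(1+Qq/r)\,\bar\gamma^+.$$
Thus $R\le(1+Qq/r)\chi(R)$. For small $\theta$ and large $r$ this forces $R=1+O(\theta)$, with a constant depending only on $Q$.

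Since $\bar h_j^+\le R\bar h_j$, and $\bar h_j\ge(p+1)/Q$ by (15), we get $h_j/\bar h_j\le1+O(\theta)+o(1)$. This holds along any choice of indices $j$, so $\limsup\max_jh_j/\bar h_j\le1$.

Finally, put $Z=(M_p)_{jj}/\bar h_j$. By Cauchy–Schwarz and (17), uniformly in $j$,
$$(\mathbb E|Z-1|)^2\le\mathbb EZ\cdot\mathbb E[Z+1/Z-2]\to0.\qquad∎$$

### A.5 Proof of Theorem 3

Here we may take $\Lambda=I$, so $r=n$. By rotation invariance, $y'M_py/\|y\|^2$ has the law of $(M_p)_{11}$ for every $y\ne0$. By Proposition 1, it suffices for the first assertion to show that $(M_p)_{11}/n\to c(\tau)$ in $L^1$.

**Finite $\tau$.** Put $u_k=G_{kk}(\bar\gamma)$. Equation (8) reads $\bar\gamma_ku_k=1/n$. By Theorem 2, we need only find the limit of $u_0/n$.

Let $\phi,\psi$ solve $v_{k+1}-2v_k+v_{k-1}=\bar\gamma_kv_k$ for $1\le k\le p$, with $\phi_0=\phi_1>0$ and $\psi_p>\psi_{p+1}=0$. Then $\phi$ is nondecreasing and $\psi$ is decreasing. Normalize their constant Wronskian by $\phi_{k+1}\psi_k-\phi_k\psi_{k+1}=1$. Direct multiplication shows that $G_{kl}(\bar\gamma)=\phi_{\min(k,l)}\psi_{\max(k,l)}$.

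Define
$$x_k=(\phi_{k+1}-\phi_k)\psi_k=1-\phi_k(\psi_k-\psi_{k+1})\in[0,1].$$
Then $x_0=0$, $\phi_{k+1}\psi_k=u_k+x_k$, and $\phi_k\psi_{k+1}=u_k+x_k-1$. These identities and the recurrence for $\phi$ give, for $0\le k<p$,
$$u_{k+1}-u_k=2x_k-1-\frac{x_k(1-x_k)}{u_k},\qquad x_{k+1}-x_k=\frac1n-\frac{x_k(1-x_k)}{u_k}.$$

Interpolate $u_k/n$ and $x_k$ linearly as functions of $s=k/n$. By (15), these functions are uniformly bounded and uniformly Lipschitz on compact subsets of $[0,\tau)$. The Arzelà–Ascoli theorem gives subsequential limits, and every such limit satisfies
$$\dot u=2x-1,\qquad\dot x=1-\frac{x(1-x)}u,\qquad x(0)=0,\qquad\frac{\tau-s}Q\le u(s)\le\tau-s.$$
Differentiation shows that $x(1-x)/u+\ln u$ is constant. With $c=u(0)$, it follows that
$$\dot u^2=1+4u\ln(u/c),\qquad\ddot u=2\ln(eu/c).$$

Since $u(s)\to0$ as $s\to\tau$, the function $u$ takes the value $c/e$. There $\dot u^2=1-4c/e$, so $c\le e/4$. If equality held, $u$ would reach the equilibrium $(u,\dot u)=(c/e,0)$ of the second-order equation. By uniqueness it would be constant, which is false.

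Hence $c<e/4$, and $\dot u^2\ge1-4c/e>0$ throughout. Since $\dot u(0)=-1$, the function $u$ decreases from $c$ to $0$, and
$$\tau=\int_0^c\frac{du}{\sqrt{1+4u\ln(u/c)}}.$$
This is (2). The right side of (2) is smooth in $c\in(0,e/4)$, has positive derivative, and tends to $0$ as $c\to0$. It diverges as $c\to e/4$, because $1+ev\ln v$ has a double zero at $v=1/e$. So $c$ is determined by $\tau$, and $u_0/n\to c(\tau)$.

By (5), $h(p)=\mathbb E(M_p)_{11}$ is concave in $p$, and $\mathbb EE_p^*/E_0$ lies between its two adjacent increments. Bound these increments by the chords over $\lfloor\theta n\rfloor$ steps on either side. Letting $n\to\infty$ and then $\theta\to0$ gives the limit $dc/d\tau$.

**Infinite $\tau$.** Fix a finite $\tau_1\ge1$ and let $p_1=\lfloor\tau_1n\rfloor$. Split the features into blocks of length $p_1$, completing the last block with extra features. In each block, use the coefficients that are optimal in (4) for the residual entering it.

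By (5) and concavity, each block multiplies the expected squared residual by at most $h(p_1)/p_1$. The blocks are independent, so
$$h(p)\le h(p_1)\sum_{i\ge0}\Big(\frac{h(p_1)}{p_1}\Big)^i,\qquad\limsup\frac{h(p)}n\le\frac{c(\tau_1)}{1-c(\tau_1)/\tau_1}.$$
On the other hand, eventually $(M_p)_{11}\ge(M_{p_1})_{11}$, and $(M_{p_1})_{11}/n\to c(\tau_1)$ in $L^1$. Both bounds tend to $e/4$ as $\tau_1\to\infty$. This proves $L^1$ convergence to $e/4$. ∎

### A.6 Proofs of the Corollaries

Throughout, $\eta_s=\eta_s(p+1)$.

**Corollary 1.** Multiply (6) and (7) by $\lambda_j$ and sum over $j$. This gives the first two inequalities and the assertion about $\sigma^2$.

Split $\mathcal L_p^{\rm PCA}=P_1+P_2$ into the terms with $j\le p+1$ and $j>p+1$, and put $\ell=\sum_{j\le p+1}1/j\le2+\ln p$. By Cauchy–Schwarz,
$$\eta_0\le\sqrt{\eta_0}\sum_{j\le p+1}\sqrt{\lambda_j}+P_2\le\sqrt{\eta_0\ell P_1}+P_2.$$
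Hence $\eta_0\le\ell P_1+2P_2\le(2+\ln p)\mathcal L_p^{\rm PCA}$.

For $\lambda_j=j^{-2}$ and $n\ge p\to\infty$, we have $\mathcal L_p^{\rm PCA}\asymp\ln p$ and $\varphi_3(p+1,\ln^2p)\asymp\ln^2p$. Lemma 1 gives $\eta_3\asymp\ln^2p$. ∎

**Corollary 2.** Let $n\ge p$ and $s\in\{0,3\}$. If $\beta<2$, then $\varphi_s(p+1,p^{2-\beta})\asymp p^{2-\beta}$. If $\beta>2$, then $\varphi_s(p+1,1)\asymp1$. Lemma 1 and (6) give
$$h_j\asymp\min\big(p,\ p^{1-\beta/2}j^{\beta/2}\big)\quad(\beta<2),\qquad h_j\asymp\min\big(p,\ j^{\beta/2}\big)\quad(\beta>2).$$
Summing against $j^{-1-\alpha}$ yields $\mathbb E\mathcal L_p\asymp p^{1-\kappa}$. By (5), for any integer $C\ge2$,
$$\frac{\mathbb E\mathcal L_{Cp}-\mathbb E\mathcal L_p}{Cp}\le\mathbb EE_p^*\le\frac{\mathbb E\mathcal L_p}p.$$
Since $\kappa<1$, both sides have order $p^{-\kappa}$ when $C$ is large enough and $n\ge Cp$.

For the single-width decoder we use the standard argument of Halko et al. (2011). Interpolate the first $q=\lfloor p/2\rfloor$ coordinates with coefficients of minimum norm. The formula for the mean of an inverse Wishart matrix gives the expected error
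$$\sum_{j>q}\omega_j+\frac1{p-q-1}\sum_{j>q}\lambda_j\sum_{i\le q}\frac{\omega_i}{\lambda_i}=O(p^{-\alpha}).$$
Conversely, the expected projector onto the span of the features is diagonal, with entries in $[0,1]$ and trace $p$. The expected error is therefore at least $p\,\omega_{2p}\asymp p^{-\alpha}$. ∎
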